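# THE QUERY COMPLEXITY OF THE SPLIT COMMON SOLUTION PROBLEM OF MONOTONE OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**KEYWORDS**

Hilbert space; Monotone operator; Multiple output sets; Multi-step inertia; Query complexity

**ABSTRACT**

We determine, up to logarithmic factors, how many operator evaluations a randomized algorithm needs to solve a consistent split system of $N\ge2$ inverse strongly monotone operator equations in real Hilbert spaces. Suppose that a solution lies within distance $R$ of the starting point and that the normalized residual of every equation must be at most $\varepsilon\le10^{-3}R$. With no restriction on the dimension, the answer is

$$\sqrt N\,(R/\varepsilon)^2+N\,(R/\varepsilon)^{2/3}.$$

The standard bound is $N(R/\varepsilon)^2$. The improvement is achieved by a randomized algorithm that combines multi-step inertia with reweighting of the equations. The lower bound holds for all randomized algorithms, in Euclidean spaces of sufficiently high dimension and with identity transfer operators. Both bounds carry over to the split common fixed point problem for nonexpansive mappings and to the split common null point problem with multiple output sets.

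## 1. Introduction

Let $\mathcal X$ and $\mathcal Y_1,\dots,\mathcal Y_N$ be real Hilbert spaces, where $N\ge2$. For each $i$, let $M_i:\mathcal X\to\mathcal Y_i$ be a nonzero bounded linear operator, let $F_i:\mathcal Y_i\to\mathcal Y_i$ be $\gamma_i$-inverse strongly monotone, and let $h_i\in\mathcal Y_i$. The *split common solution problem with multiple output sets* (SCSP-MOS) asks for a point of

$$\mathcal S=\{x\in\mathcal X:\ F_i(M_ix)=h_i,\ i=1,\dots,N\}.$$

An equation posed on $\mathcal X$ itself corresponds to $M_i=I$ and is counted among the $N$ equations. We assume that some $s\in\mathcal S$ lies within a known distance $R$ of the starting point. We call $x$ an *$\varepsilon$-solution* if

$$\sigma(x):=\max_{1\le i\le N}\frac{\gamma_i}{\|M_i\|}\,\|F_i(M_ix)-h_i\|\le\varepsilon ,$$

and we write $\kappa=R/\varepsilon$.

This model contains the split feasibility problem with multiple output sets [1], as well as its fixed point and null point versions. Inertial proximal methods in the sense of Alvarez and Attouch [2] were applied to it in [3], [4]. Phan [5] used the multi-step inertia of [6], proved weak convergence, and observed in an example that an additional inertial term can save iterations. These works leave open how much can be saved, by inertia or by any other device.

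We measure work in *queries*, that is, evaluations of one $F_i$ at one point. The usual Fejér estimate gives $O(\kappa^2)$ iterations, each involving all $N$ equations. For example, correcting the most violated equation at each iteration costs $O(N\kappa^2)$ queries. We know of no better dimension-free bound for the general problem.

Three neighboring problems are well understood.

- For a single equation on $\mathcal X$, the optimal number of queries has order $\kappa$ [7]–[9].
- Methods for finite sums [10], [11] make the *sum* of the operators small. The summands may cancel, and the individual residuals are controlled only by the square root of the residual of the sum.
- The maximum of $N$ Lipschitz *convex functions* can be minimized with $N\kappa^{2/3}+\kappa^2$ queries, and this is optimal up to logarithms [12], [13]. These are the closest results to ours. They do not apply here, because the residuals are not convex and the operators need not be gradients.

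Let $Q(N,\kappa)$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-solution of every instance with probability at least $1/2$. We prove that there are absolute constants $C_1,C_2>0$ such that, for all $N\ge2$ and $\kappa\ge10^3$,

$$C_1\left(\frac{\sqrt N\,\kappa^2}{\log^6\kappa}+\frac{N\kappa^{2/3}}{\log^2\kappa}\right)\le Q(N,\kappa)\le C_2\left(\sqrt N\,\kappa^2+N\kappa^{2/3}\right)\log^{7/2}(2N).\tag{1}$$

Thus the exponent $2$ of $\kappa$ cannot be improved even for two equations, but its coefficient drops from $N$ to $\sqrt N$. For $N=\kappa^2$, the complexity is $\kappa^3$ up to logarithms. This lies strictly between the standard bound $\kappa^4$ and the complexity $\kappa^{8/3}$ of the convex problem.

The upper bound borrows the doubling of weights from Clarkson [14] and a form of the transportation formula from [15]. The lower bound uses chains of hidden coordinates distributed among the operators, as in [12], [16], and shift operators, as in [9]. The term $\sqrt N\kappa^2$ comes from two further ingredients: a dyadic memory attached to each equation (Algorithm 3.1), and a folded nonexpansive mapping that conceals long links in the chain (Lemma 2.5).

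## 2. Preliminaries

**Definition 2.1.** An operator $A$ on a Hilbert space is *$\gamma$-inverse strongly monotone*, where $\gamma>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\gamma\|Ax-Ay\|^2\quad\text{for all }x,y.$$

It is *firmly nonexpansive* if this holds with $\gamma=1$, or equivalently if $A=(I-T)/2$ with $T$ nonexpansive.

The operator

$$A_i(y)=\frac{\gamma_i}{\|M_i\|}\big(F_i(\|M_i\|y)-h_i\big)$$

is firmly nonexpansive. After replacing $M_i$ by $M_i/\|M_i\|$, we may therefore assume that

$$\|M_i\|\le1,\qquad A_i(M_is)=0,\qquad \sigma(x)=\max_i\|A_i(M_ix)\|.$$

**Lemma 2.2** (compare [15]). *Let $A$ be firmly nonexpansive, let $g_k=Ap_k$, and let $\lambda_k\ge0$ be finitely many weights with sum $1$. Put $\bar p=\sum\lambda_kp_k$ and $\bar g=\sum\lambda_kg_k$. Then*

$$\|A\bar p-\bar g\|^2\le\frac12\sum_{k,l}\lambda_k\lambda_l\langle g_k-g_l,p_k-p_l\rangle ,$$

*and every term on the right is nonnegative.*

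*Proof.* The left side is at most

$$\sum_k\lambda_k\|A\bar p-g_k\|^2\le\sum_k\lambda_k\langle A\bar p-g_k,\bar p-p_k\rangle=\sum_k\lambda_k\langle g_k,p_k-\bar p\rangle ,$$

which equals the right side. The last assertion is the monotonicity of $A$. □

Let $m$ be a power of two. A *block* is a subset of $\{0,\dots,m-1\}$ of the form $\{j2^r,\dots,(j+1)2^r-1\}$. If a block $J$ has more than one element, $J^-$ and $J^+$ denote its left and right halves. For a sequence $u=(u_0,\dots,u_{m-1})$ in a Hilbert space, put

$$u_J=\sum_{t\in J}u_t,\qquad \|u\|_{\mathcal D}^2=\sum_J\|u_J\|^2,\qquad (\Pi u)_t=\sum_{J\ni t}\ \sum_{t'\in J,\ t'<t}u_{t'} .$$

Let $u^{<t}$ be the sequence obtained by replacing the entries with index at least $t$ by zero.

**Lemma 2.3.** *Let $H\ge1+\log_2m$. Then:*

*(i)* $\|u^{<t+1}\|_{\mathcal D}^2-\|u^{<t}\|_{\mathcal D}^2=2\langle u_t,(\Pi u)_t\rangle+(1+\log_2m)\|u_t\|^2$;

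*(ii)* $\|(\Pi u)_t\|\le\sqrt H\,\|u^{<t}\|_{\mathcal D}$;

*(iii) $H^{-1}(\Pi u)_t=\sum_{J:\,t\in J^+}\mu_Ju_{J^-}$, where the numbers $\mu_J\in(0,1]$ do not depend on $t$ or $u$.*

*Proof.* Each index lies in $1+\log_2m$ blocks. Expanding the squares gives (i), and the Cauchy–Schwarz inequality gives (ii). If $t'<t$, the smallest block $J$ containing both indices is the unique block with $t'\in J^-$ and $t\in J^+$. So (iii) holds with $H\mu_J$ equal to the number of blocks containing $J$. □

The next two lemmas are needed for the lower bound.

**Lemma 2.4** (Kirszbraun [17]). *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.5.** *For $0<\tau<\pi/4$ there are positively homogeneous nonexpansive mappings $\Psi^0,\Psi^1:\mathbb R^2\to\mathbb R^3$ such that:*

*(i) $\Psi^0(\xi,0)=\Psi^1(\xi,0)$ for all $\xi\in\mathbb R$;*

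*(ii) $\Psi^0(1,\tan\tau)=(1,\tan\tau,0)$ and $\Psi^1(1,1)=(1,1,0)$;*

*(iii) the third components satisfy $\Psi^0_3\equiv0$ and*

$$\Psi_3^1(\xi,\eta)\ge\sqrt\tau\,\min\{\eta,(\xi-\eta)/\sqrt2\}\qquad(0\le\eta\le\xi).$$

*Proof.* Let $\Gamma$ be a curve on the unit sphere of $\mathbb R^3$, defined on $[0,\pi]$, with speed at most $1$. The mapping

$$(r\cos\varphi,r\sin\varphi)\mapsto r\,\Gamma(|\varphi|),\qquad r\ge0,\quad |\varphi|\le\pi,$$

preserves norms and does not increase angles. By the law of cosines it is nonexpansive.

Write $e(\varphi)=(\cos\varphi,\sin\varphi,0)$. For $\Psi^0$ take $\Gamma(\varphi)=e(\max\{\varphi,\tau\})$. For $\Psi^1$ take $\Gamma=e$ on $[\pi/4,\pi]$. On $[0,\pi/4]$, join $e(\tau)$ to $e(\pi/4)$ by two unit-speed geodesic arcs of length $\pi/8$ that meet at

$$\cos\chi\;e(\pi/8+\tau/2)+\sin\chi\;(0,0,1),\qquad \chi=\arccos\frac{\cos(\pi/8)}{\cos(\pi/8-\tau/2)} .$$

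Then (i) and (ii) hold, and for $0\le\eta\le\xi$,

$$\Psi^1_3(\xi,\eta)=\frac{\sin\chi}{\sin(\pi/8)}\min\{\eta,(\xi-\eta)/\sqrt2\}.$$

Since $\cos(\pi/4-\tau)$ is concave in $\tau\in[0,\pi/4]$, we have

$$\sin^2\chi\ge\frac{\cos(\pi/4-\tau)-\cos(\pi/4)}2\ge\frac{4\tau}\pi\sin^2\frac\pi8 .$$

This proves (iii). □

Geometrically, a paper wedge whose edges are pushed together by an angle $\tau$ rises out of its plane by an amount of order $\sqrt\tau$.

## 3. Main results

We first fix the parameters of the algorithm. Put

$$\theta=\min\{\varepsilon/33,\ R/\sqrt N\},\qquad \rho=\theta\sqrt N ,$$

and let $n$ be the power of two in $[2N,4N)$. Let $L$ be the smallest power of two that satisfies, with $H=1+\log_2(nL)$,

$$L\ge8H^2,\qquad L\ge576H^{5/2}\theta\rho/\varepsilon^2,\qquad L^{3/2}\ge48H^{5/2}\rho/\varepsilon .\tag{2}$$

Let $B$ be the power of two in $[2H,4H)$. Then $L/B$ is an even integer.

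The algorithm runs in *phases*. A phase has at most $L$ *rounds*. Each round consists of $n$ random steps followed by one evaluation of every operator.

**Algorithm 3.1.**

**Step 1.** Let $c$ be the starting point.

**Step 2.** Begin a phase. Set $k=0$, and let $f$ be the zero sequence of length $nL$ in $\mathcal X$. For each $i$, set $w_i=1$ and let $u^i$ be the zero sequence of length $L$ in $\mathcal Y_i$.

**Step 3.** Put $b_{i,k}=H^{-1}(\Pi u^i)_k$ for each $i$. For $t=kn,\dots,(k+1)n-1$ in turn, compute

$$x_t=c-H^{-1}(\Pi f)_t ,\tag{3}$$

draw the index $i$ with probability $w_i/n$, and set

$$f_t=M_i^*A_i(M_ix_t-b_{i,k}).$$

With the remaining probability, leave $f_t=0$.

**Step 4.** Draw $t_k$ uniformly from $\{kn,\dots,(k+1)n-1\}$ and put $z_k=x_{t_k}$. For every $i$, set

$$u^i_k=A_i(M_iz_k-b_{i,k}).$$

If now $\|u^i\|_{\mathcal D}^2>H\theta^2$, double $w_i$ and reset the whole sequence $u^i$ to zero. In this case we say that round $k$ is *discarded for $i$*.

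**Step 5.** If $\sum_iw_i\le2N$ and $k<L-1$, set $k\leftarrow k+1$ and go to Step 3.

**Step 6.** If $\sum_iw_i>2N$ or $\|f\|_{\mathcal D}^2>2H\rho^2$, the phase *fails*. In this case replace $c$ by

$$c^+=c-\frac1{2H}\sum_tf_t$$

and go to Step 2.

**Step 7.** Divide $z_0,\dots,z_{L-1}$ into $L/B$ groups of $B$ consecutive points. Select the half of the groups with the smallest diameters. Output the mean $\hat x$ of the $L/2$ selected points.

**Theorem 3.2.** *Let $N\ge2$ and $\kappa\ge1$, and suppose that the SCSP-MOS has a solution within distance $R$ of the starting point. Then Algorithm 3.1 stops almost surely, and its output always satisfies $\sigma(\hat x)\le\varepsilon$. The expected number of queries is at most*

$$C\left(\sqrt N\,\kappa^2+N\kappa^{2/3}\right)\log^{7/2}(2N),$$

*where $C$ is an absolute constant. Each query is accompanied by at most one application of $M_i$ and one of $M_i^*$.*

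*Proof.* We divide the proof into three claims.

**Claim 1.** *The expected number of failed phases is at most $2HR^2/\rho^2$.*

Fix a phase and condition on its initial point $c$. All random variables of the phase then take finitely many values. In round $k$, define

$$\phi_{i,k}(x)=\|g\|^2+2\langle g,b_{i,k}\rangle,\qquad\text{where } g=A_i(M_ix-b_{i,k}).$$

Firm nonexpansiveness and $A_i(M_is)=0$ give $\langle g,M_ix-b_{i,k}-M_is\rangle\ge\|g\|^2$. Since $\|M_i\|\le1$, it follows that

$$2\langle M_i^*g,x-s\rangle-\|M_i^*g\|^2\ge\phi_{i,k}(x).\tag{4}$$

Let $w_{i,k}$ be the weight used in Step 3 of round $k$, and put

$$\Sigma=\sum_t\big(2\langle f_t,x_t-s\rangle-\|f_t\|^2\big).$$

By (4), the conditional expectation of the $t$-th term, given the past, is at least $n^{-1}\sum_iw_{i,k}\phi_{i,k}(x_t)$. The weights and the functions $\phi_{i,k}$ are fixed at the start of the round, and $t_k$ is uniform. Hence

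$$\mathbb E\,\Sigma\ge\mathbb E\sum_k\sum_iw_{i,k}\,\phi_{i,k}(z_k),\tag{5}$$

where $k$ runs over the rounds that are executed.

By Lemma 2.3(i), inserting $u^i_k$ increases $\|u^i\|^2_{\mathcal D}/H$ by at most $\phi_{i,k}(z_k)$. For fixed $i$, cut the sequence of rounds after each discarded round. The weight is constant on each piece. A piece of weight $w$ that ends with a discarded round contributes at least $w\theta^2$ to the sum in (5), and it raises the total weight by $w$. An unfinished last piece contributes a nonnegative amount. If $W$ denotes the final total weight, we obtain

$$\mathbb E\,\Sigma\ge\theta^2\,\mathbb E(W-N).\tag{6}$$

On the other hand, (3) and Lemma 2.3(i) give

$$\Sigma=2\Big\langle\sum_tf_t,\ c-s\Big\rangle-\frac{\|f\|_{\mathcal D}^2}H .$$

Define $c^+$ as in Step 6, whether or not the phase fails. Since $\|\sum_tf_t\|\le\|f\|_{\mathcal D}$,

$$2H\big(\|c-s\|^2-\|c^+-s\|^2\big)=\Sigma+\frac{\|f\|_{\mathcal D}^2}{H}-\frac{\|\sum_tf_t\|^2}{2H}\ge\Sigma+\frac{\|f\|_{\mathcal D}^2}{2H}.$$

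The quantity $\theta^2(W-N)+\|f\|^2_{\mathcal D}/(2H)$ is nonnegative, and it exceeds $\rho^2$ if the phase fails. Together with (6), this yields

$$\rho^2\,\mathbb P(\text{the phase fails})\le2H\,\mathbb E\big(\|c-s\|^2-\|c^+-s\|^2\big).$$

Summing over the executed phases proves Claim 1. In particular, the algorithm stops almost surely.

**Claim 2.** *If a phase does not fail, then $\sigma(\hat x)\le\varepsilon$.*

Fix $i$, and drop this index from $A_i$, $M_i$ and $b_{i,k}$. Since $w_i\le2N\le n$, at most $H-1$ rounds are discarded for $i$. Let $\mathcal K$ be the set of the other rounds. Put

$$p_k=Mz_k-b_k,\qquad g_k=Ap_k\ \ (k\in\mathcal K),\qquad g_k=0\ \ (k\notin\mathcal K).$$

The sequence $g$ is a sum of at most $H$ sequences with disjoint supports, each of $\mathcal D$-norm at most $\sqrt H\theta$. This and Lemma 2.3(ii) give

$$\|g\|_{\mathcal D}\le H^{3/2}\theta,\qquad\sum_k\|g_k\|^2\le H^2\theta^2,\qquad\|b_k\|\le\theta .\tag{7}$$

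In particular, $\sum_k\|g_k\|\le\sqrt L\,H\theta\le L\theta$.

We first estimate the sum that appears in Lemma 2.2. By Lemma 2.3(iii),

$$x_t-c=-\sum_{J:\,t\in J^+}\mu_Jf_{J^-}.\tag{8}$$

Therefore $\|x_t-c\|\le\sqrt H\|f\|_{\mathcal D}\le\sqrt2H\rho$, and

$$\sum_k\langle g_k,M(z_k-c)\rangle=-\sum_J\mu_J\Big\langle\sum_{k:\,t_k\in J^+}g_k,\ Mf_{J^-}\Big\rangle .\tag{9}$$

If $|J^+|\ge n$, the set $\{k:t_k\in J^+\}$ is a block of rounds, and different $J$ give different blocks. If $|J^+|<n$, this set has at most one element, and each $k$ occurs for at most $H$ such $J$. Thus (7) gives

$$\sum_J\Big\|\sum_{k:\,t_k\in J^+}g_k\Big\|^2\le\|g\|^2_{\mathcal D}+H\sum_k\|g_k\|^2\le2H^3\theta^2 .$$

By the Cauchy–Schwarz inequality, the absolute value of (9) is at most $2H^2\theta\rho$.

Let $\bar z$ be the mean of the points $z_k$ with $k\in\mathcal K$. Then $|\langle\sum_kg_k,M(\bar z-c)\rangle|\le\sqrt2H^{5/2}\theta\rho$, and hence

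$$\sum_{k,l\in\mathcal K}\langle g_k-g_l,M(z_k-z_l)\rangle=2|\mathcal K|\sum_k\langle g_k,M(z_k-\bar z)\rangle\le8LH^{5/2}\theta\rho .$$

The offsets $b_k$ contribute at most $4\theta L\sum_k\|g_k\|\le4L^2\theta^2$. Consequently,

$$\sum_{k,l\in\mathcal K}\langle g_k-g_l,p_k-p_l\rangle\le8LH^{5/2}\theta\rho+4L^2\theta^2 .\tag{10}$$

Next we deal with the discarded rounds. A group in Step 7 corresponds to a block $J_0$ of $nB$ steps. In (8), the terms with $J\supsetneq J_0$ are the same for all $t\in J_0$. So the squared diameter of the group is at most $4H\sum_{J\subset J_0}\|f_J\|^2$. The squared diameters of all groups therefore sum to at most $8H^2\rho^2$. It follows that each selected group has diameter at most

$$\big(16H^2\rho^2B/L\big)^{1/2}\le8H^{3/2}\rho/\sqrt L .$$

Give each selected round the weight $2/L$. Move the weight of each selected round that is discarded for $i$ to a round of $\mathcal K$ in the same group. Since $B\ge2H$, we may use a different recipient each time. We obtain weights $\lambda_k\le4/L$ on $\mathcal K$ with sum $1$. By (7) and (2), the means $\bar p=\sum\lambda_kp_k$ and $\bar g=\sum\lambda_kg_k$ satisfy

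$$\|\bar p-M\hat x\|\le\theta+\frac{16H^{5/2}\rho}{L^{3/2}}\le\theta+\frac\varepsilon3,\qquad\|\bar g\|\le4\theta .$$

All terms on the left of (10) are nonnegative. Hence Lemma 2.2 and (2) give

$$\|A\bar p-\bar g\|\le\Big(\frac{64H^{5/2}\theta\rho}L+32\theta^2\Big)^{1/2}\le\frac\varepsilon3+6\theta .$$

Since $A$ is nonexpansive, $\|A(M\hat x)\|\le11\theta+2\varepsilon/3\le\varepsilon$. The point $\hat x$ does not depend on $i$, so Claim 2 follows.

**Claim 3.** *The stated bound on the number of queries holds.*

Both $\theta\rho/\varepsilon^2$ and $\rho/\varepsilon$ are at most $\sqrt N$. The minimality of $L$ therefore gives $H=O(\log(2N))$ and

$$L=O\Big(H^{5/2}\big(1+\theta\rho/\varepsilon^2+(\rho/\varepsilon)^{2/3}\big)\Big).$$

A phase uses at most $5NL$ queries. Since $\rho\le R$, Claim 1 shows that the expected number of phases is at most $3HR^2/\rho^2$. The expected number of queries is thus

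$$O\Big(H^{7/2}\,\frac{NR^2}{\rho^2}\big(1+\theta\rho/\varepsilon^2+(\rho/\varepsilon)^{2/3}\big)\Big).$$

If $\theta=R/\sqrt N$, then $\rho=R$, and this is $O(H^{7/2}(\sqrt N\kappa^2+N\kappa^{2/3}))$. If $\theta=\varepsilon/33$, it is $O(H^{7/2}\sqrt N\kappa^2)$. □

**Remark 3.3.** The difference $x_{t+1}-x_t$ is a linear combination of $f_0,\dots,f_t$ in which $f_t$ has a nonzero coefficient. Eliminating $f_0,\dots,f_{t-1}$ turns (3) into the multi-step inertial recursion

$$x_{t+1}=x_t+\sum_{j=1}^t\alpha_{j,t}(x_{t+1-j}-x_{t-j})-\eta_tf_t ,$$

with coefficients that are fixed in advance. It can be run with $O(H)$ stored vectors, namely the partial sums over the blocks containing $t$. Each offset $b_{i,k}$ is a memory of the same kind for one equation.

We now construct the instances for the lower bound. A solution has to be transported along a chain $v_0,\dots,v_K$, and each link of the chain is held by one unknown operator. Links between neighbors yield the term $N\kappa^{2/3}$. Additional links across all dyadic intervals prevent an approximate solution from decaying slowly along the chain. Each long link is hidden among $N-1$ dead ends, and Lemma 2.5 makes these dead ends contribute little to the norm of the solution.

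**Example 3.4.** Let $K\ge2$ be a power of two and let $Q\ge0$ be an integer. Put

$$\ell=1+\log_2K,\qquad\tau=N^{-1/2},\qquad a=\frac R{2\sqrt{\ell K}},\qquad\omega=\frac R{4\sqrt{Q+1}} .$$

Below, $I=[p,q]$ runs over the intervals $[j2^r,(j+1)2^r]\subset[0,K]$ with integers $j,r\ge0$, and $|I|=q-p$. Choose an index $\iota(I)\in\{1,\dots,N\}$ for each $I$. Let $\mathbb R^D$ have the following coordinates:

- the chain $v_0,\dots,v_K$;
- the coordinates $y_{I,i,j}$, for $|I|\ge2$, $1\le i\le N$ and $1\le j\le|I|$;
- the readouts $r_*$ and $r_I$;
- the tail $\zeta_1,\dots,\zeta_{Q+1}$.

For each $i$ we define three kinds of *local maps*.

**(a)** The pair $(v_0,r_*)$ is sent to $(a,a-v_0)$ if $i=1$, and to $(v_0,0)$ otherwise.

**(b)** If $|I|=1$, the triple $(v_p,v_q,r_I)$ is sent to

$$\Big(\frac{v_p+v_q}2,\ \frac{v_p+v_q}2,\ \frac{v_p-v_q}{\sqrt2}\Big)$$

if $i=\iota(I)$, and to $(v_p,v_q,0)$ otherwise.

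**(c)** If $|I|=m\ge2$, the local map is

$$(v_p,y_1,\dots,y_m,r_I)\mapsto(\Psi_1,\Psi_2,y_1,\dots,y_{m-1},\Psi_3),$$

where $\Psi$ is evaluated at $(v_p,y_m)$ and $y_j=y_{I,i,j}$ for $j<m$. If $i\ne\iota(I)$, we take $\Psi=\Psi^0$ and $y_m=y_{I,i,m}$. If $i=\iota(I)$, we take $\Psi=\Psi^1$ and $y_m=v_q$.

All local maps are nonexpansive. Sort the maps (b) and (c) into $2\ell$ classes, according to the length of $I$ and the parity of $p/|I|$. Let (a) form one more class. Maps in the same class act on disjoint sets of coordinates. Each class therefore defines a nonexpansive mapping, which leaves all other coordinates unchanged.

Let $S_i$ act as the mean of these $2\ell+1$ mappings outside the tail, and on the tail by

$$(\zeta_1,\dots,\zeta_{Q+1})\mapsto(\omega,\zeta_1,\dots,\zeta_Q).$$

Then $S_i$ is nonexpansive.

Define $s\in\mathbb R^D$ as follows. All $v_k$ equal $a$, all readouts are zero, and all $\zeta_j$ equal $2\omega$. The coordinate $y_{I,i,j}$ equals $a$ if $i=\iota(I)$, and $a\tan\tau$ otherwise. Since $\tan^2\tau\le2/N$,

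$$\|s\|^2\le2Ka^2+3(\ell-1)Ka^2+4(Q+1)\omega^2\le R^2 .$$

By Lemma 2.5(ii), every local map fixes the corresponding coordinates of $s$. Adding the contribution of the tail, we get

$$\|S_iw-s\|^2\le\|w-s\|^2-3\omega^2\quad\text{whenever }\zeta_{Q+1}(w)=0.\tag{11}$$

Finally, we hide the coordinates. Let $U:\mathbb R^D\to\mathbb R^d$ place the $D$ coordinates at distinct positions. Choose $\delta\in(0,\omega)$ with

$$4R\delta\sqrt D+\delta^2D\le3\omega^2 .$$

Let $P$ be the projection onto the ball of radius $R$ centered at $0$ in $\mathbb R^d$. Define $E(x)$ by applying $\xi\mapsto\operatorname{sign}(\xi)\max\{|\xi|-\delta,0\}$ to each coordinate of $U^*Px$. The mapping $E$ is nonexpansive. Since $\|U^*Px-s\|\le\min\{\|x-Us\|,2R\}$, we also have

$$\|E(x)-s\|^2\le\|x-Us\|^2+3\omega^2 .\tag{12}$$

The set $\Omega=\{x:\zeta_{Q+1}(E(x))=0\}$ does not contain $Us$. Put

$$T_ix=US_iE(x)\quad(x\in\Omega),\qquad T_i(Us)=Us .$$

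By (11) and (12), $T_i$ is nonexpansive on $\Omega\cup\{Us\}$. Extend it to $\mathbb R^d$ by Lemma 2.4, set $A_ix=(x-T_ix)/2$, and let each $M_i$ be the identity. This is an instance of the SCSP-MOS whose solution $Us$ lies within distance $R$ of the starting point $0$.

**Theorem 3.5.** *Let $N\ge2$, let $K\ge2$ be a power of two, and let $\ell=1+\log_2K$. Let $Q\le NK/(16\ell)$, and let $d$ be sufficiently large in terms of $N$ and $K$. For every randomized algorithm that makes at most $Q$ queries, there is an instance in Example 3.4 on which, with probability at least $2/3$, its output satisfies*

$$\sigma(\hat x)\ge\frac R{96}\max\Big\{\frac1{\ell^{3/2}K^{3/2}},\ \frac1{\ell^{5/2}K^{1/2}N^{1/4}}\Big\}.\tag{13}$$

*Proof.* Choose the indices $\iota(I)$ and the placement $U$ uniformly and independently. By averaging over the internal randomness of the algorithm, it suffices to prove that every deterministic algorithm satisfies (13) with probability at least $2/3$ on this random instance.

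**Claim 1.** *If $\hat x\in\Omega$ and the coordinate $v_K$ of $E(\hat x)$ is zero, then (13) holds.*

Let $v_0,\dots,v_K$ be the chain coordinates of $E(\hat x)$. Let $\beta$ be the largest absolute value among the numbers

$$a-v_0,\qquad (v_p-v_q)/\sqrt2\quad(|I|=1),\qquad\Psi^1_3(v_p,v_q)\quad(|I|\ge2).$$

Each of these numbers, divided by $2\ell+1$, is a readout coordinate of $S_iE(\hat x)-S_jE(\hat x)$ for suitable $i\ne j$. Hence

$$\sigma(\hat x)\ge\frac14\max_{i,j}\|T_i\hat x-T_j\hat x\|\ge\frac\beta{12\ell}.\tag{14}$$

Since $v_K=0$, we have $a\le\beta+\sqrt2K\beta$, and so $\beta\ge a/(3K)$. We next show that

$$\beta\ge\frac{\sqrt\tau\,a}{4\ell}.\tag{15}$$

As $\ell\ge2$, we may assume that $\beta<a/8$. Then $v_0>7a/8$, and consecutive coordinates differ by less than $a/4$. Let $k$ be the first index with $v_k\le a/2$. Then $v_j\ge a/4$ for all $j\le k$.

The interval $[0,k]$ is a union of at most $\ell$ consecutive dyadic intervals. One of them, say $[p,q]$, satisfies

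$$v_p-v_q\ge\frac{3a}{8\ell},\qquad v_q\ge\frac a4 .$$

If it has length $1$, then (15) is immediate. Otherwise (15) follows from Lemma 2.5(iii). Inserting the two bounds for $\beta$ in (14) gives (13).

**An auxiliary game.** We run the algorithm in a game that keeps a *frontier* $k$, initially $0$. An interval $[p,q]$ is *active* if $p\le k<q$. At most $\ell$ intervals are active at any time. The game also keeps counters $c(I,i)$, initially zero. At the start, the positions of $v_0$ and of all readouts are revealed. A query $(i,x)$ is processed as follows.

1. Let $E'(x)$ be $E(x)$ with all currently unrevealed coordinates replaced by zero.
2. Reveal the position of the next tail coordinate.
3. For each active $I$, increase $c(I,i)$ by one, and reveal the position of $y_{I,i,c(I,i)}$ if this coordinate exists. If $c(I,i)=|I|$, reveal whether $\iota(I)=i$. We call this a *test* of $I$.
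4. If some tests succeed, move $k$ to the largest right endpoint of the intervals concerned. Reveal the positions of $v_0,\dots,v_k$. For every $I\subset[0,k]$, reveal $\iota(I)$ and the positions of all $y_{I,i',j}$.
5. Answer $(x-US_iE'(x))/2$.

**Claim 2.** *The answer is determined by the query and the revealed data.*

This is clear for the tail, for the local map (a), and for intervals contained in $[0,k]$ after the query. If the left endpoint of $I$ exceeded the frontier before the query, all inputs of its local map except $r_I$ are zero. Its output is then zero, whatever $\iota(I)$ is.

It remains to consider an interval $I$ that is active both before and after the query. If $c(I,i)\ge|I|$, then $\iota(I)\ne i$ has been revealed, and so have all positions needed to evaluate the local map. If $c(I,i)<|I|$, then $|I|\ge2$, and both possible inputs $y_m$ in (c) vanish. The inputs $y_j$ with $c(I,i)\le j<m$ vanish as well. By Lemma 2.5(i), the two versions of the local map give the same output, and this output is supported on revealed coordinates. This proves Claim 2.

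It follows that every query is a function of the data revealed before it. Given these data, the unrevealed positions are uniformly distributed among the unused ones. For an active $I$, the index $\iota(I)$ is uniformly distributed among those not yet tested.

**Claim 3.** *The frontier reaches $K$ with probability at most $1/4$.*

Let $\nu_I$ be the number of tests of $I$. A test preceded by at most $N/2$ failed tests of $I$ succeeds with conditional probability at most $2/N$. Together with Markov's inequality, this gives

$$\mathbb P(\text{some test of }I\text{ succeeds})\le\frac2N\,\mathbb E\nu_I+\mathbb P(\nu_I>N/2)\le\frac4N\,\mathbb E\nu_I .$$

At least $|I|\nu_I$ queries are made while $I$ is active, so $\sum_I|I|\nu_I\le\ell Q$. A successful test of $I$ advances the frontier by at most $|I|$. The expected final frontier is therefore at most $4\ell Q/N\le K/4$, and Claim 3 follows.

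**Comparison with the actual run.** Let $x$ be a query point or the output in the game. The vector $Px$ has at most $R^2/\delta^2$ coordinates of absolute value greater than $\delta$. So the probability that $E(x)$ is nonzero on a currently unrevealed coordinate, for at least one such $x$, is at most

$$\frac{(Q+1)DR^2}{\delta^2(d-D)} .$$

This is at most $1/12$ when $d$ is large.

Suppose that this event does not occur. The coordinate $\zeta_{Q+1}$ is never revealed, so all query points and the output lie in $\Omega$. Moreover, $E'=E$ at every query. By induction, the game coincides with the actual run. If the frontier does not reach $K$, then $v_K$ is unrevealed, and Claim 1 applies. Thus (13) holds with probability at least $1-1/12-1/4=2/3$. □

**Corollary 3.6.** *The estimates (1) hold for all $N\ge2$ and $\kappa\ge10^3$.*

*Proof.* The upper bound follows from Theorem 3.2 and Markov's inequality.

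For the lower bound, note that the right side of (13) exceeds $\varepsilon$ when $K=2$. Let $K$ be the largest power of two with this property. Then $K\le\kappa^2$, so $\ell=O(\log\kappa)$. Since the property fails for $2K$, there is an absolute constant $C'>0$ with

$$K\ge C'\max\Big\{\frac{\kappa^{2/3}}{\log\kappa},\ \frac{\kappa^2}{\sqrt N\log^5\kappa}\Big\}.$$

Theorem 3.5 gives $Q(N,\kappa)>NK/(16\ell)$, which is the required bound. □

**Remark 3.7.** The result applies to the following split problems with multiple output sets.

(i) For the *split common fixed point problem* $T_i(M_ix)=M_ix$ with nonexpansive $T_i$, take $F_i=I-T_i$, $\gamma_i=1/2$ and $h_i=0$. Example 3.4 is of this form, so both bounds in (1) hold.

(ii) For the *split common null point problem* $0\in B_i(M_ix)$ with maximal monotone $B_i$, take $F_i=I-(I+B_i)^{-1}$, $\gamma_i=1$ and $h_i=0$. Every firmly nonexpansive operator defined on the whole space has this form [18]. Hence both bounds hold when a query is an evaluation of one resolvent $(I+B_i)^{-1}$.

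(iii) For the *split feasibility problem*, the upper bound holds. We make no lower bound claim in this case, since the mappings in Example 3.4 are not projections.

**Remark 3.8.** Theorem 3.5 allows any number of inertial terms, adaptive parameters, and unlimited computation between queries. It concerns algorithms that evaluate the individual operators. The exact resolvent of their sum, which is used in [5], is a different oracle. The theorem applies to any implementation of that resolvent through such evaluations.

## 4. Conclusion

For consistent split systems of $N\ge2$ inverse strongly monotone equations and $\varepsilon\le10^{-3}R$, the dimension-free randomized complexity of making every residual at most $\varepsilon$ is $\sqrt N(R/\varepsilon)^2+N(R/\varepsilon)^{2/3}$, up to logarithmic factors. A multi-step inertial algorithm with reweighting attains this bound. We have not determined the exact logarithmic factors, nor whether a deterministic algorithm can match the upper bound.

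## REFERENCES

[1] S. Reich, M. T. Truong, and T. N. H. Mai, "The split feasibility problem with multiple output sets in Hilbert spaces," *Optimization Letters*, vol. 14, 2020.

[2] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[3] S. H. Nguyen, M. T. Truong, and T. V. H. Phan, "Inertial proximal point algorithm for the split common solution problem of monotone operator equations," *Computational and Applied Mathematics*, vol. 42, 2023, Art. no. 303.

[4] S. Reich, M. T. Truong, and T. V. H. Phan, "Inertial proximal point algorithms for solving a class of split feasibility problems," *Journal of Optimization Theory and Applications*, vol. 200, pp. 951–977, 2024.

[5] T. V. H. Phan, "Multi-step inertial proximal point algorithm for the split common solution problem of monotone operator equations," *TNU Journal of Science and Technology*, 2025, doi: 10.34238/tnu-jst.12632.

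[6] C. Zhang, Q. L. Dong, and J. Chen, "Multi-step inertial proximal contraction algorithms for monotone variational inclusion problems," *Carpathian Journal of Mathematics*, vol. 36, pp. 159–177, 2020.

[7] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[8] D. Kim, "Accelerated proximal point method for maximally monotone operators," *Mathematical Programming*, vol. 190, pp. 57–87, 2021.

[9] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *International Conference on Machine Learning*, 2022.

[10] X. Cai, A. Alacaoglu, and J. Diakonikolas, "Variance reduced Halpern iteration for finite-sum monotone inclusions," in *International Conference on Learning Representations*, 2024.

[11] Q. Zhou, "Optimal oracle complexity for finite-sum monotone inclusions," arXiv:2610.05038, 2026.

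[12] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," in *Conference on Learning Theory*, 2021.

[13] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," in *Advances in Neural Information Processing Systems*, vol. 34, 2021.

[14] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, pp. 488–499, 1995.

[15] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-enlargements of maximal monotone operators: Theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999, pp. 25–43.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

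[17] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[18] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.
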